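# Linearization Error in SGD-based Leave-One-Out Influence: Replay Correction and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-based influence estimators predict how the output of SGD changes when one of $n$ training examples is deleted. Shi et al. bound the non-convex errors of two such estimators, SGD-IE and ACC-SGD-IE. At fixed total step size, their analysis gives order $n^{-2}$ at best. We show that a short randomized replay, using $O(s+T)$ per-example derivative calls for a target that appears $T$ times, reduces both bounds by a factor of order $\sqrt s$. The replay needs their Hessian conditions on small balls around the trajectory instead of on segments, and we prove that the segment conditions alone allow no such gain. We then determine the optimal error for estimating all $n$ validation-loss changes with $ns$ calls, for budgets in a wide range. It is $\Theta(n^{-2}s^{-1/2})$ for Lipschitz Hessians and $\Theta(n^{-2-\min\{\gamma,1/2\}}s^{-1/2})$ for $\gamma$-Hölder third derivatives. For smooth losses, the calls of a constant number of training runs therefore give error $O(n^{-5/2})$, whereas ACC-SGD-IE uses the calls of about $n$ runs for an $O(n^{-2})$ guarantee. No bound depends on the number of parameters.

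## I. Introduction

Leave-one-out influence is the change in a trained model caused by deleting one example. Computing it exactly takes one retraining per example. The SGD-Influence Estimator (SGD-IE) [2] instead linearizes the recorded updates. Shi et al. [1] analyze an accumulative variant, ACC-SGD-IE, which also removes the deleted example's curvature from the linearization.

Their main theorem concerns losses whose Hessians are bounded by $\Lambda$ and are $L$-Lipschitz, with target gradients bounded by $G$. For batch size $M$, total step size $A$ and $x=\Lambda A$, it bounds the parameter error by

$$
\chi\,\frac{G}{M^2\Lambda}\,(xe^x-e^x+1)+\frac{LG^2}{2M^2\Lambda^3}\,(e^{2x}-1-2xe^x), \tag{1}
$$

where $\chi=1$ for SGD-IE and $\chi=0$ for ACC-SGD-IE. Counting the target's occurrences in their proof replaces $M^{-2}$ by $n^{-2}$ for epoch-based training. We take this sharper order as the baseline. The accumulative correction leaves the order unchanged, because it does not touch the Taylor remainder.

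This raises three questions. *Can the Taylor remainder be corrected cheaply? Can the work be shared among targets? What is the smallest error attainable with a given budget?* Our answers are the following.

- ❶ ***Replay correction.*** We run the nonlinear and linearized deletion dynamics on the same random subsample of training, and add their difference to either estimator (Section IV).
- ❷ ***Improved non-convex bounds.*** For every schedule, a replay of resolution $s$ multiplies both baseline bounds by $(2+7x)/\sqrt s$ (Theorem 1).
- ❸ ***Optimal rates for all targets.*** We give matching upper and lower bounds for estimating all $n$ loss changes. Extra smoothness helps up to Hölder exponent $1/2$ of the third derivative, and the rate then stays constant (Theorem 2).
- ❹ ***Necessary ingredients.*** With only Lipschitz Hessians, beating $n^{-2}$ well below the cost of retraining requires randomization, evaluations off the recorded trajectory, and regularity off the segments (Theorems 2 and 3).

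## II. Related Work

### A. Influence Estimators and Their Errors

Influence functions linearize at a minimizer [3]. Hara et al. [2] linearize the SGD trajectory and obtain all linear scores from one backward pass. Luo et al. [4] use a retained-batch recursion of the same form as ACC-SGD-IE. Under well-conditioned Hessians, they prove error $O(n^{-2})$ for gradient descent and $O(1/(nM))$ for SGD. Other trajectory linearizations appear in [5]–[7]. Deng et al. [8] find empirically that linearization is the dominant error once the optimizer is modeled correctly, and they give a proxy for its size.

Higher-order expansions at a minimizer are studied in [9], [10]. Along a trajectory, computing the second-order term separately for each target has quadratic cost, as noted in [11]. Gunn [12] sketches the full Taylor series in the example weights, which also handles group deletions and readouts chosen later. His guarantee assumes decay of the Frobenius norms of all Taylor tensors. We assume only operator-norm bounds on low-order derivatives of the losses.

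The trajectory methods just listed evaluate derivatives only at recorded iterates. Theorem 3(a) therefore applies to each of them.

### B. Randomized Computation

Our tools have classical sources. The replay is a randomized Euler scheme [13] with a control variate, in the spirit of optimal Monte Carlo methods for differential equations [14] and Hessian-based variance reduction [15]. DeltaGrad [16] also reuses a recorded trajectory to speed up retraining. The probes in Appendix B follow stochastic trace and diagonal estimation [17], which RandALO [18] applies to cross-validation. The lower bounds adapt Bakhvalov's bump method [19] and conditioning arguments for Haar matrices [20], [21].

## III. Preliminaries

### A. SGD and Deletion

Record $j\in[n]$ has loss $\ell_j:\mathbb R^p\to\mathbb R$, gradient $g_j$ and Hessian $H_j$. Norms are Euclidean or operator norms, and $\|\xi\|_{\rm rms}=(\mathbb E\|\xi\|^2)^{1/2}$. Given batches $Z_i$ of size $M$ and step sizes $\alpha_i>0$, SGD computes

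$$
\theta_{i+1}=\theta_i-\frac{\alpha_i}{M}\sum_{j\in Z_i}g_j(\theta_i),\qquad 0\le i<N.
$$

As in [1], the deletion run $\theta_i^k$ omits $j=k$ and changes nothing else. Put $\Delta_i=\theta_i^k-\theta_i$. We usually suppress the target $k$.

Let $A_i=\sum_{l<i}\alpha_l$, $A=A_N$ and $x=\Lambda A$. The target appears $T$ times, and

$$
w_i=\mathbb 1(k\in Z_i)\frac{\alpha_i}{M},\qquad w=\sum_iw_i,\qquad \Gamma_i=w_i\,g_k(\theta_i).
$$

An *epoch schedule* has constant step size and $T$ epochs. Each epoch partitions $[n]$ into $B=n/M$ batches in an arbitrary order. In this case $w=A/n$.

### B. The Two Linear Estimators

A *term* is a pair $\omega=(i,j)$ with $j\in Z_i$. It has weight $a_\omega=\alpha_i/M$ and Hessian $H_\omega=H_j(\theta_i)$, and it is *retained* if $j\ne k$. Define

$$
\begin{aligned}
&\text{retained terms:}&&F_\omega(y)=g_j(\theta_i+y)-g_j(\theta_i),&&J_\omega=H_\omega,\\
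&\text{target terms:}&&F_\omega(y)=0,&&J_\omega=\chi H_\omega .
\end{aligned}
$$

Write $\omega\in i$ for the terms of step $i$. Starting from zero,

$$
\Delta_{i+1}=\Delta_i-\sum_{\omega\in i}a_\omega F_\omega(\Delta_i)+\Gamma_i,\qquad
P_{i+1}=P_i-\sum_{\omega\in i}a_\omega J_\omega P_i+\Gamma_i. \tag{2}
$$

The first recursion is exact. The vector $P_N$ is SGD-IE when $\chi=1$ and ACC-SGD-IE when $\chi=0$.

### C. Assumptions and Cost Model

Set

$$
D=G\sum_iw_i\,e^{\Lambda(A-A_{i+1})}\le\min\Big\{Gwe^x,\ \frac{G(e^x-1)}{M\Lambda}\Big\}.
$$

**Assumption 1 (segments, as in [1]).** Whenever $k\in Z_i$, we have $\|g_k(\theta_i)\|\le G$. For each $j\in Z_i$, the Hessian $H_j$ is bounded by $\Lambda$ and is $L$-Lipschitz on the segment $[\theta_i,\theta_i^k]$.

**Assumption 2 (balls, exponent $\gamma\in[0,1]$).** The same conditions hold with the segment replaced by the ball of radius $D$ about $\theta_i$. If $\gamma>0$, then $\nabla^3\ell_j$ also exists and is $\gamma$-Hölder with constant $L'$ on this ball.

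For $\gamma=0$, Assumption 2 adds no derivatives and no constants. Its radius is at most the displacement bound of [1].

The *score* of $k$ is $\Delta f_k=f(\theta_N^k)-f(\theta_N)$, where $f$ is a validation loss. We assume that $v=\nabla f(\theta_N)$ has norm at most $1$, and that $\nabla^2f$ is bounded by $\Lambda$ and $L$-Lipschitz on the ball of radius $D$ about $\theta_N$.

An algorithm knows the schedule and the recorded iterates. One *call* specifies a function ($\ell_j$ or $f$), a point and two vectors $z,z'$. It returns the value, the gradient and the Hessian product with $z$. When $\gamma>0$, a call to $\ell_j$ also returns $\nabla^3\ell_j[z,z',\cdot\,]$. On an epoch schedule, training takes $nT$ calls and retraining for all targets takes about $n^2T$.

## IV. Replay-Corrected Influence Estimator

Fix an integer resolution $s\ge1$ and put $h=A/s$.

**Blocks.** Each step containing $k$ forms its own block. Split the remaining stretches of steps from left to right: a block takes its first step, then takes further steps while its total step size stays at most $h$. Block $b$ starts at step $i_b$ and has total step size $\bar a_b$. A block with several steps is thus target-free and has $\bar a_b\le h$.

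**Sampling.** Let $a'_b=\bar a_b-w_{i_b}$ be the retained weight of the block. Draw $m_b=\lceil a'_b/h\rceil$ retained terms $\omega_l$ from it independently, with probabilities proportional to their weights. The block sum $S_b\Psi=\sum_{\omega\in b}a_\omega\Psi_\omega$ is replaced by

$$
\widehat S_b\Psi=\frac{a'_b}{m_b}\sum_{l=1}^{m_b}\Psi_{\omega_l}+w_{i_b}\Psi_{(i_b,k)},
$$

where parts of weight zero are omitted.

**Replay.** Starting from zero, run both recursions with the same samples:

$$
Y_{b+1}=Y_b-\widehat S_bF(Y_b)+\Gamma_{i_b},\qquad X_{b+1}=X_b-\widehat S_b(JX_b)+\Gamma_{i_b}.
$$

Let $Y$ and $X$ be the final values. The corrected estimator is

$$
\boxed{\ \Delta^{\rm rep}=P_N+Y-X.\ } \tag{3}
$$

It requires no knowledge of $G$, $\Lambda$ or $L$.

## V. Error Analysis and Comparison

### A. Source of the Remaining Error

Let $R_\omega(y)=F_\omega(y)-J_\omega y$. By (2), the error $E_i=\Delta_i-P_i$ satisfies

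$$
E_{i+1}=E_i-\sum_{\omega\in i}a_\omega\big[J_\omega E_i+R_\omega(\Delta_i)\big]. \tag{4}
$$

The argument of [1], with the target's occurrences kept, gives

$$
\|E_N\|\le\mathcal B_\chi:=\chi\Lambda wD+\frac{LD^2}{2\Lambda}(1-e^{-x}).
$$

This is $O(n^{-2})$ on epoch schedules. On any schedule it is at most three times (1), as one sees by inserting $w\le A/M$ and the second bound on $D$, then comparing power series in $x$.

The difference $Y_b-X_b$ follows the sampled version of (4). Every retained summand in (4) is already of second order, so the sampling noise is of second order too.

### B. Error Bounds for Non-Convex Training

**Theorem 1 (Replay correction).** *Suppose Assumption 2 holds with $\gamma=0$. For every schedule, every $s\ge1$ and $\chi\in\{0,1\}$,*

$$
\boxed{\ \|\Delta^{\rm rep}-\Delta_N\|_{\rm rms}\le\frac{2+7x}{\sqrt s}\left(\chi\Lambda wD+\frac{LD^2}{2\Lambda}(1-e^{-x})\right).\ }
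$$

*The error is at most $2\mathcal B_\chi$ on every draw. The correction takes at most $6s+5T+2$ calls.*

**Interpretation.** ACC-SGD-IE removes the first term of $\mathcal B_1$. The replay shrinks both terms. Any fixed improvement factor costs a number of calls that depends only on $x$ and $T$, and not on $n$, $M$ or $p$.

### C. Optimal Rates

For a given epoch schedule, define

$$
\mathcal R(s)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_{k\in[n]}\big\|\widehat{\Delta f}_k-\Delta f_k\big\|_{\rm rms}.
$$

The algorithms may be randomized and adaptive, and make at most $ns$ calls in total, where $s$ is an integer. The instances have any dimension and satisfy the stated assumption for every target. From here on, constants depend only on $(\Lambda,L,L',G,A,\gamma)$.

**Theorem 2 (Optimal error for all scores).** *There are constants $c,n_0>0$ such that the following rates hold for every epoch schedule with $T\ge3$ and $n\ge n_0T$.*

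| | Hypothesis | Budget | $\mathcal R(s)$ |
|---|---|---|---|
| (i) | Assumption 1 | $32T\le s\le cnT$ | $\Theta(n^{-2})$ |
| (ii) | Assumption 2, $0\le\gamma\le\frac12$ | $32T\le s\le cnT$ | $\Theta(n^{-2-\gamma}s^{-1/2})$ |
| (iii) | Assumption 2, $\frac12\le\gamma\le1$ | $32T\le s\le cn$ | $\Theta(n^{-5/2}s^{-1/2})$ |

**Theorem 3 (Limits for Lipschitz Hessians).** *Take a schedule as in Theorem 2, Assumption 2 with $\gamma=0$, and $1\le s\le cnT$. Let calls return derivatives of all orders, and let calls at recorded iterates be free.*

*(a) An algorithm that calls only at recorded iterates has worst-case error $\Omega(n^{-2})$, both for scores and for parameters. So does a deterministic algorithm with $ns$ calls.*

*(b) If $T\ge(3+x)^2$, any estimator of $\Delta_N$ with $s$ calls per target has worst-case rms error at least*

$$
c_0\,\frac{LG^2A^3e^{2x}}{(3+x)^3\,n^2\sqrt s},
$$

*where $c_0>0$ is an absolute constant.*

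**Interpretation.** Theorem 2(i) settles the order of the error under the exact hypothesis of [1]. Some strengthening of that hypothesis is therefore unavoidable. Parts (ii) and (iii) give the exact gain once the conditions hold on balls. For $\gamma\ge1/2$, the calls of 32 training runs give every score to error $O(n^{-5/2}T^{-1/2})$.

On epoch schedules, Theorem 1 with $\chi=0$ gives error at most $(2+7x)LG^2A^3e^{2x}/(2n^2\sqrt s)$. For $s\ge T$, Theorem 3(b) matches this up to a polynomial in $x$. In particular, the factor $e^{2x}$ is necessary.

## VI. Computational Cost

Forming the vector (3) requires the base estimate $P_N$, which takes about $nT$ calls per target. Scores avoid this expense, because one backward pass gives $v^\top P_N$ for all targets when $\chi=1$.

For $\gamma=0$, all scores at resolution $s$ take $O(n(s+T))$ calls. Apart from drawing the samples, there are $O(p)$ arithmetic operations per call. Direct propagation of ACC-SGD-IE for all targets takes $\Theta(n^2T)$ calls.

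For $\gamma>0$, the shared probes also require $O(n^2sT)$ inner products. The further gain in that case concerns derivative evaluations, and we do not claim a matching gain in running time.

## VII. Limitations and Discussion

The rates are worst-case statements at fixed total step size, and the hard instances may have dimension of order $n$. We have not optimized the dependence on $x$ in Theorem 2. The replay needs access to recorded iterates. This paper contains no experiments.

## VIII. Conclusions and Future Work

The Taylor remainder left by ACC-SGD-IE can be estimated by a short coupled replay, at the optimal rate. With smoother losses, targets can share second-order work and gain a further factor of up to $\sqrt n$.

Two questions remain open. The first is the rate for $\gamma>1/2$ when $n\ll s\ll nT$. The second is whether the rate $n^{-5/2}$ is attainable with nearly linear arithmetic.

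## Appendix

Appendix A proves Theorem 1. Appendix B proves the upper bounds of Theorem 2. Appendix C proves Theorem 3 and the lower bounds (i) and (ii). Appendix D proves the lower bound (iii).

## Appendix A. Finite-Horizon Bound for the Replay

Put $\kappa_i=e^{\Lambda(A-A_i)}\ge1$ and $\tau=(1-e^{-x})/\Lambda$, so that $\mathcal B:=\mathcal B_\chi=\chi\Lambda wD+LD^2\tau/2$. Left Riemann sums of an increasing function give

$$
\sum_i\alpha_i/\kappa_i\le\tau,\qquad \sum_b\bar a_b/\kappa_{i_b}\le\tau. \tag{5}
$$

Under Assumption 2, the following hold on $\|y\|\le\rho\le D$.

- Each $F_\omega$ is $\Lambda$-Lipschitz and vanishes at $0$.
- For retained terms, $\|R_\omega(y)\|\le L\rho^2/2$ and $R_\omega$ is $L\rho$-Lipschitz.
- For target terms, $R_\omega(y)=-\chi H_\omega y$.

The sum $\widehat S_b$ has nonnegative weights, with the same retained and target totals as $S_b$. For fixed $\Psi$,

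$$
\mathbb E\,\widehat S_b\Psi=S_b\Psi,\qquad \|\widehat S_b\Psi-S_b\Psi\|_{\rm rms}^2\le\bar a_bh\max_{\omega\text{ retained}}\|\Psi_\omega\|^2. \tag{6}
$$

**Lemma A.1 (Envelopes).** *Under either assumption, $\kappa_i\|\Delta_i\|\le D$ and $\kappa_i\|E_i\|\le\mathcal B$. Under Assumption 2, every draw also satisfies $\kappa_{i_b}\|Y_b\|\le D$ and $\kappa_{i_b}\|Y_b-X_b\|\le\mathcal B$.*

*Proof.* We have $\|\Delta_{i+1}\|\le(1+\alpha_i\Lambda)\|\Delta_i\|+Gw_i$ and $\kappa_{i+1}(1+\alpha_i\Lambda)\le\kappa_i$. By induction, $\kappa_i\|\Delta_i\|\le G\sum_{l<i}w_l\kappa_{l+1}\le D$, which also keeps the argument within the balls. Then (4) gives

$$
\kappa_{i+1}\|E_{i+1}\|\le\kappa_i\|E_i\|+\frac{LD^2\alpha_i}{2\kappa_i}+\chi\Lambda w_iD.
$$

Sum using (5). The replay satisfies the same inequalities with blocks in place of steps. ∎

Now let $z_i$ be one component of a state $\mathbf z_i$ that starts at zero. Suppose $z_{i+1}=z_i-\sum_{\omega\in i}a_\omega\Psi_\omega(\mathbf z_i)$, possibly with $\Gamma_i$ added. Tildes denote the replayed state. The difference $\tilde z_{b+1}-z_{i_{b+1}}$ is exactly the sum of

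$$
\begin{aligned}
\text{(I)}\quad&\tilde z_b-z_{i_b}-S_b\big[\Psi(\tilde{\mathbf z}_b)-\Psi(\mathbf z_{i_b})\big],\\
\text{(II)}\quad&\textstyle\sum_{\omega=(i,j)\in b}a_\omega\big[\Psi_\omega(\mathbf z_i)-\Psi_\omega(\mathbf z_{i_b})\big],\\
\text{(III)}\quad&(S_b-\widehat S_b)\Psi(\tilde{\mathbf z}_b).
\end{aligned}
$$

Term (II) vanishes in one-step blocks.

**Lemma A.2 (Accumulation).** *Let $e_b=\kappa_{i_b}\|\tilde z_b-z_{i_b}\|_{\rm rms}$. Suppose (I), (II) and (III), multiplied by $\kappa_{i_{b+1}}$, have rms norms at most $e_b+\beta_b$, $\beta_b'$ and $\sigma_b$, with $\beta_b\ge0$. Then*

$$
\max_b e_b\le\sum_b(\beta_b+\beta'_b)+\Big(\sum_b\sigma_b^2\Big)^{1/2}.
$$

*Proof.* Given the earlier blocks, (I) and (II) are fixed and (III) has mean zero. Hence $e_{b+1}^2\le(e_b+\beta_b+\beta'_b)^2+\sigma_b^2$. Induct using $\sqrt{(u+u')^2+\sigma^2}\le u+\sqrt{u'^2+\sigma^2}$ for $u,u'\ge0$. ∎

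**Proof of Theorem 1.** Put $\epsilon=x/\sqrt s$, so that $Ah\Lambda^2=\epsilon^2$. Write $\kappa'=\kappa_{i_{b+1}}$.

*Step 1: Replay of the displacement.* Take $\Psi=F$. Since $\kappa'(1+\bar a_b\Lambda)\le\kappa_{i_b}$, we may take $\beta_b=0$. Within a block of several steps, Lemma A.1 gives $\kappa'\|\Delta_i-\Delta_{i_b}\|\le h\Lambda D$, so $\beta'_b=\bar a_bh\Lambda^2D$. By (6), $\sigma_b^2=\bar a_bh\Lambda^2D^2$. Therefore

$$
\kappa_{i_b}\|Y_b-\Delta_{i_b}\|_{\rm rms}\le D(\epsilon+\epsilon^2). \tag{7}
$$

*Step 2: Replay of the error.* Take $\mathbf z=(\Delta,E)$, $z=E$ and $\Psi_\omega(y,e)=J_\omega e+R_\omega(y)$. The replayed component is $Y_b-X_b$. By (7) and the Lipschitz bounds on $R_\omega$, we may take

$$
\beta_b=\Big(\frac{\bar a_bLD}{\kappa_{i_b}}+\chi\Lambda w_{i_b}\Big)D(\epsilon+\epsilon^2),\qquad\sum_b\beta_b\le2\mathcal B(\epsilon+\epsilon^2).
$$

Let $V=\Lambda\mathcal B+LD^2/2$. For retained terms, $\kappa'\|\Psi_\omega\|\le V$ at all exact and replayed states of the block. Thus $\sigma_b^2=\bar a_bhV^2$. In a block of several steps we also have $\kappa'\|E_i-E_{i_b}\|\le hV$, so

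$$
\beta_b'=\bar a_b(\Lambda hV+LD\cdot h\Lambda D)\le3\bar a_bh\Lambda V.
$$

Since $A/\tau=x/(1-e^{-x})\le1+x$, we have $AV\le(1+2x)\mathcal B$. As $\Delta^{\rm rep}-\Delta_N=(Y-X)-E_N$, Lemma A.2 yields

$$
\|\Delta^{\rm rep}-\Delta_N\|_{\rm rms}\le\frac{\mathcal B}{\sqrt s}\big[2x(1+\epsilon)+(1+2x)(1+3\epsilon)\big].
$$

For $\epsilon\le1/3$, the bracket is at most $2+7x$. Lemma A.1 bounds the error by $2\mathcal B$ on every draw, and this is below $6x\mathcal B/\sqrt s$ when $\epsilon>1/3$.

*Step 3: Cost.* There are at most $T+1$ target-free stretches. Two consecutive blocks in a stretch have total step size above $h$. Hence there are at most $2s+2T+1$ blocks in all, and $\sum_bm_b\le3s+2T+1$. Each sampled term needs two calls, and each target term needs one. ∎

## Appendix B. Estimating All Scores

Take an epoch schedule and $\chi=1$. Then $D=O(n^{-1})$ and $\mathcal B=O(n^{-2})$. Until the final count, $s$ denotes the replay resolution.

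### A. Lipschitz Hessians

Put $U_i=I-\sum_{\omega\in i}a_\omega H_\omega$, $v_N=v$ and $v_i=U_iv_{i+1}$. This backward pass [2] takes $nT+1$ calls. It supplies $g_j(\theta_i)$ and $H_\omega v_{i+1}$ for every term. It therefore gives $v^\top P_N=\sum_iv_{i+1}^\top\Gamma_i$ for every target.

Let $R_f(y)=f(\theta_N+y)-f(\theta_N)-v^\top y$. Then

$$
\Delta f_k=v^\top P_N+v^\top E_N+R_f(\Delta_N).
$$

The last two terms are $O(n^{-2})$ by Lemma A.1, which proves the upper bound in (i).

Under Assumption 2, use

$$
\widehat{\Delta f}{}^{(1)}_k=v^\top P_N+v^\top(Y-X)+R_f(Y).
$$

The function $R_f$ is $\Lambda D$-Lipschitz on the ball of radius $D$. Theorem 1 and (7) give rms error $O(n^{-2}s^{-1/2})$, which settles $\gamma=0$.

### B. A Second-Order Control Variate

Let $\gamma>0$, $\mathcal T_\omega=\nabla^3\ell_j(\theta_i)$ and $H_f=\nabla^2f(\theta_N)$. Note that $\|\mathcal T_\omega\|\le L$. Set $W_0=0$ and

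$$
q_\omega(z)=\tfrac12\mathcal T_\omega[z,z]-\mathbb 1(j=k)H_\omega z,\qquad
W_{i+1}=W_i-\sum_{\omega\in i}a_\omega\big[H_\omega W_i+q_\omega(P_i)\big].
$$

Replay this recursion with the same samples and with $X_b$ in place of $P_i$, obtaining $\widetilde W$. Define

$$
\Sigma_k=v^\top W_N+\tfrac12P_N^\top H_fP_N,\qquad\widetilde\Sigma_k=v^\top\widetilde W+\tfrac12X^\top H_fX.
$$

**Lemma B.1.** $\ \big\|\widehat{\Delta f}{}^{(1)}_k-\widetilde\Sigma_k+\Sigma_k-\Delta f_k\big\|_{\rm rms}=O(n^{-2-\gamma}s^{-1/2})$.

*Proof. Step 1: The remainder recursion.* The component $E'=E-W$ has $\Psi_\omega(y,e,e')=H_\omega e'+\rho_\omega(y,e)$, where $\rho_\omega(y,e)=R_\omega(y)-q_\omega(y-e)$. Explicitly,

$$
\rho_\omega=\begin{cases}\big(R_\omega(y)-\frac12\mathcal T_\omega[y,y]\big)+\mathcal T_\omega[y,e]-\frac12\mathcal T_\omega[e,e],&j\ne k,\\[2pt]-H_\omega e-\frac12\mathcal T_\omega[y-e,y-e],&j=k.\end{cases}
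$$

The expression in parentheses vanishes at $0$, and its Jacobian has norm at most $L'\|y\|^{1+\gamma}$. On $\|y\|\le D$, $\|e\|\le\mathcal B$, we obtain the following upper bounds, up to constants.

| Terms | Total weight | $\lVert\rho_\omega\rVert$ | Lipschitz constant in $y$ | Lipschitz constant in $e$ |
|---|---|---|---|---|
| retained | $1$ | $n^{-2-\gamma}$ | $n^{-1-\gamma}$ | $n^{-1}$ |
| target | $n^{-1}$ | $n^{-2}$ | $n^{-1}$ | $1$ |

Summing as in Lemma A.1 shows that $E'$ and its replay are $O(n^{-2-\gamma})$ on every draw.

*Step 2: Accumulation.* By Appendix A, the replay errors in $y$ and $e$ are $O(n^{-1}s^{-1/2})$ and $O(n^{-2}s^{-1/2})$ at every block. The table gives $\sum\beta_b=O(n^{-2-\gamma}s^{-1/2})$.

Within a block of several steps, $y$, $e$ and $e'$ move by $O(hn^{-1})$, $O(hn^{-2})$ and $O(hn^{-2-\gamma})$. Hence $\sum\beta'_b=O(hn^{-2-\gamma})$. By (6), $\sum\sigma_b^2=O(hn^{-4-2\gamma})$. Lemma A.2 bounds the replay error of $E'_N$ by $O(n^{-2-\gamma}s^{-1/2})$.

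*Step 3: The readout.* We have

$$
\Delta f_k-v^\top P_N-\Sigma_k=v^\top E_N'+\rho_f(\Delta_N,E_N),
$$

where $\rho_f(y,e)=R_f(y)-\frac12(y-e)^\top H_f(y-e)$. The quantity $\widehat{\Delta f}{}^{(1)}_k-v^\top P_N-\widetilde\Sigma_k$ is the same right-hand side at the replayed state. The Lipschitz constants of $\rho_f$ are $O(n^{-2})$ in $y$ and $O(n^{-1})$ in $e$, so it contributes $O(n^{-3}s^{-1/2})$. ∎

### C. Shared Probes

**Lemma B.2.** *After the backward pass, $7m$ calls give estimates $\widehat\Sigma_1,\dots,\widehat\Sigma_n$ with $\|\widehat\Sigma_k-\Sigma_k\|_{\rm rms}=O(n^{-2}m^{-1/2})$ for every $k$.*

*Proof. Step 1: An unbiased probe.* Let $Q_\omega=\mathcal T_\omega[v_{i+1},\cdot,\cdot]$. This symmetric matrix has norm at most $Le^x$ and does not depend on $k$. Unrolling $W$ gives

$$
\Sigma_k=-\frac12\sum_{\omega=(i,j)}a_\omega P_i^\top Q_\omega P_i+\sum_iw_i(H_{(i,k)}v_{i+1})^\top P_i+\frac12P_N^\top H_fP_N.
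$$

Mark every term independently with probability $a_\omega/A$, and let $\nu'$ be the number of marks. Put

$$
U'_i=I-A\sum_{\omega\in i\text{ marked}}H_\omega,\qquad P'_{i+1}=U_i'P_i'+\Gamma_i,\qquad P'_0=0.
$$

Independence gives $\mathbb EP_i'=P_i$. A second, independent marking defines $\nu''$ and $P''$. Independently draw $\zeta\sim\mathcal N(0,I_p)$ and one term $\omega^*=(i^*,j^*)$ with probabilities $a_\omega/A$. All these draws are common to all targets. The probe for $k$ is

$$
-\frac A2(\zeta^\top P'_{i^*})(\zeta^\top Q_{\omega^*}P''_{i^*})+\sum_iw_i(\zeta^\top H_{(i,k)}v_{i+1})(\zeta^\top P_i')+\frac12(\zeta^\top P_N')(\zeta^\top H_fP_N'').
$$

Its mean is $\Sigma_k$.

*Step 2: Variance.* We have $\|P_i'\|\le Gw(1+x)^{\nu'}$, and $\mathbb E\,t^{\nu'}\le e^{t-1}$ for $t\ge1$. The same holds for $P''$. Also $\mathbb E(\zeta^\top z)^2(\zeta^\top z')^2\le3\|z\|^2\|z'\|^2$ for fixed $z,z'$. The second moment of the probe is therefore $O(w^4)=O(n^{-4})$, in every dimension.

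*Step 3: Cost.* For any vector $z$,

$$
z^\top P_i'=\sum_{l<i}(U'_{l+1}\cdots U'_{i-1}z)^\top\Gamma_l.
$$

The vectors in parentheses do not depend on $k$. For one $i$ they take at most $\nu'$ calls. Unmarked steps act as the identity, so all $i$ together take at most $(\nu')^2$ calls.

Apply this with $z=\zeta$. For $P''$, apply it with $z=Q_{\omega^*}\zeta$ at $i=i^*$ and with $z=H_f\zeta$ at $i=N$. One probe for all targets thus takes at most $(\nu')^2+2\nu''+2$ calls. This count has mean at most $6$ and bounded variance.

Average $m$ independent probes. If their markings would require more than $7m$ calls, output zero instead. By Chebyshev's inequality, this has probability $O(1/m)$. Since $\Sigma_k=O(n^{-2})$, it adds $O(n^{-4}/m)$ to the mean squared error. ∎

Take $m=ns$ and output $\widehat{\Delta f}{}^{(1)}_k-\widetilde\Sigma_k+\widehat\Sigma_k$. By the two lemmas, the error is

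$$
O\big(n^{-2-\gamma}s^{-1/2}+n^{-5/2}s^{-1/2}\big).
$$

A replay now uses three calls per sampled term, two per target term and two for $f$. Including the backward pass and the probes, the total is at most $n(16s+15T)$. Given a budget $ns_0$ with $s_0\ge32T$, choose $s=\lfloor s_0/32\rfloor$. This proves the upper bounds in (ii) and (iii). ∎

## Appendix C. Lower Bounds from Local Perturbations

Every term of an epoch schedule has weight $a=A/(nT)$. We take $n_0$ large throughout. For randomized algorithms, it suffices to fix the seed and bound from below the mean squared error over a random instance and a uniform target.

### A. The Instance

*Step 1: Separated deletion runs.* Let $T_0=\max\{1,\lfloor T/(3+x)\rfloor\}$, so that $T/(2(3+x))\le T_0\le T/3$. Take $\theta=(u,y,t)\in\mathbb R^n\times\mathbb R\times\mathbb R$, $\theta_0=0$, $f=y$, and base losses

$$
\bar\ell_j=-\frac G4(u_j+t)-\frac\lambda2\|u\|^2,\qquad\lambda=\frac{\Lambda x}{1+x}.
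$$

Let $\bar\theta_i^k$ denote their deletion runs. In every run, each $u_j$ is nondecreasing and lies in $[0,GAe^x/(4n)]$. The gradients on the recorded run therefore have norm at most $G$.

In run $k$ we have $u_k=0$. In every other run, including the recorded one, $u_k\ge2r$ throughout the last $2T_0$ epochs, where

$$
r=\mu GaT_0/8=\Theta(1/n).
$$

The first $T_0$ epochs give this with $\mu=1$. If $T\ge(3+x)^2$, we may take $\mu=e^{x-6}$ instead. Indeed, by $\log(1+z)\ge z-z^2/2$, the logarithm of the growth over the $T-3T_0$ intervening epochs is at least

$$
\lambda A\,(1-3T_0/T)(1-1/n)-x^2/(2N)\ge x-6.
$$

Let $\mathcal I$ consist of the steps in the last $2T_0$ epochs whose position $o\in[B]$ satisfies $\min\{o,B+1-o\}\ge B/4$. It contains at least half the steps of each such epoch.

At step $i$ of any run, $t\in\frac G4[A_i-A/n,A_i]$. If $i\in\mathcal I$ and $i'$ lies outside its epoch, the $t$-coordinates at these steps differ by at least $\frac G4\big(\frac A{4T}-\frac An\big)\ge2r$. Together with the gap in $u_k$, this gives:

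$(\ast)$ *For $i\in\mathcal I$, the point $\bar\theta_i^k$ is at distance at least $2r$, in the coordinates $(u,t)$, from the segment $[\theta_{i'},\bar\theta_{i'}^{k'}]$, unless $k'=k$ and $i'$ lies in the epoch of $i$.*

In particular, it is that far from every recorded iterate.

*Step 2: Hidden amplitudes.* Fix a smooth function $\eta$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\varphi(\theta)=y\,\eta(\|\theta\|^2)$. For amplitudes $\sigma_{ijk}\in[-1,1]$, let

$$
\ell_j(\theta)=\bar\ell_j(\theta)-\beta r^{3+\gamma}\sum_{i\in\mathcal I:\,j\in Z_i}\ \sum_{k\ne j}\sigma_{ijk}\,\varphi\Big(\frac{\theta-\bar\theta_i^k}r\Big).
$$

Record $j$ appears once per epoch. By $(\ast)$, its bumps have disjoint supports that avoid all recorded iterates. Their sum has $d$-th derivative at most $C\beta r^{3+\gamma-d}$ for $d\le4$, with $C$ absolute.

The bounds for $d=3$ and $d=4$ make the third derivative $\gamma$-Hölder with constant $2C\beta$. Choose $\beta$ to be a small absolute multiple of $L$ if $\gamma=0$, and of $\min\{L,L'\}$ otherwise. Since $\lambda<\Lambda$ and $r=O(1/n)$, the smoothness conditions of Assumption 2 hold on the whole space.

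*Step 3: Exact scores.* We claim that run $k$ differs from $\bar\theta^k$ only in $y$, and by at most $A\beta r^{2+\gamma}<r/2$. If this holds up to step $i$, then $(\ast)$ shows that the step meets only the bumps $(i,j,k)$. It meets them where $\eta=1$, so each adds exactly $a\beta r^{2+\gamma}\sigma_{ijk}$ to $y$. The claim follows by induction.

Target $k$ has at least $n/2-1\ge n/4$ amplitudes in each of the last $2T_0$ epochs, hence $m_k\ge nT_0/2$ in all. If $\bar\sigma_k$ is their mean, then

$$
\Delta f_k=am_k\,\beta r^{2+\gamma}\,\bar\sigma_k,\qquad am_k\ge\frac A{4(3+x)},\qquad r\ge\frac{\mu GA}{16(3+x)n}. \tag{8}
$$

A call reveals at most one amplitude, even if it returns all derivatives. A call at a recorded iterate reveals none. For the rest of this appendix, assume $1\le s\le nT_0/16$.

### B. Theorem 2(ii) and Theorem 3

Draw independent uniform $\pi_k\in[0,1]$. Given $\pi_k$, let the amplitudes of $k$ be independent signs, each equal to $+1$ with probability $\pi_k$. Suppose the algorithm ends having seen $n_k$ of them.

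Adaptive selection does not change the likelihood. The posterior of $\pi_k$ is thus a beta law, with some mean $\hat\pi_k$ and variance $\hat\pi_k(1-\hat\pi_k)/(n_k+3)$. Conditioning on $\pi_k$ shows that the posterior variance of $\bar\sigma_k$ is at least $4(1-n_k/m_k)^2$ times this. That factor is at least $1$ when $n_k\le4s\le m_k/2$.

By Jensen's inequality, $\mathbb E\,\hat\pi_k(1-\hat\pi_k)\ge1/6$. Also $\hat\pi_k(1-\hat\pi_k)\le1/4$, and at most $n/4$ targets have $n_k>4s$. The average mean squared error for $\bar\sigma_k$ is therefore at least

$$
\frac{1/6-1/16}{4s+3}\ge\frac1{70s}.
$$

By (8), the worst-case rms score error is at least

$$
\frac{A\beta r^{2+\gamma}}{4(3+x)\sqrt{70s}}. \tag{9}
$$

This proves the lower bound in Theorem 2(ii).

Now let $\gamma=0$. The score is one coordinate of $\Delta_N$, so (9) also bounds the parameter error. An estimator with $s$ calls per target uses $ns$ calls in all. Taking $\mu=e^{x-6}$ proves Theorem 3(b).

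An algorithm that calls only at recorded iterates sees no amplitude, so (9) applies with $s=1$. Against a deterministic algorithm, answer $+1$ for every revealed amplitude. Some target has $n_k\le s\le m_k/2$. Completing its amplitudes with all $+1$ or with all $-1$ gives values of $\bar\sigma_k$ that differ by at least $1$. By (8), this proves Theorem 3(a). ∎

### C. Theorem 2(i)

*Step 1: Thin bumps.* Let $\gamma=0$. Split the last $2T_0$ epochs into an early half and a late half. The early amplitudes are independent and uniform on $[-1,1]$. All late amplitudes of target $k$ equal one independent uniform sign $\sigma_k$.

Multiply each late bump $(i,j,k)$ by a smooth cutoff that equals $1$ near the true segment $[\theta_i,\theta_i^k]$ and is supported within distance $\delta$ of it. By $(\ast)$, each loss is unchanged near every segment on which Assumption 1 tests it. The runs are therefore unchanged, and Assumption 1 holds for every $\delta>0$.

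*Step 2: The bumps cannot be located.* Say that $k$ is *resolved* once all its early amplitudes have been revealed. It has at least $nT_0/4$ of them, so at most $n/4$ targets are ever resolved. Consider an ideal oracle that reveals $\sigma_k$ upon resolution and treats the late bumps of unresolved targets as absent.

For unresolved $k$ and late $i$, the $y$-coordinate $y_i^k$ of $\theta_i^k$ contains an unseen uniform summand. Given the ideal transcript, its density is at most $1/(2a\beta r^2)$.

Take a query $\theta$ within distance $r$ of $\bar\theta_i^k$, with $y$-coordinate $y$. Put $z=\bar\theta_i^k-\theta_i$. Then $\|z\|\ge2r$ and $\xi:=\langle\theta-\theta_i,z\rangle/\|z\|^2\ge1/2$. Suppose $\theta$ is within $\delta$ of the point with parameter $\xi'$ on the true segment. Then $|\xi-\xi'|\le\delta/(2r)$ and $|y-\xi'y_i^k|\le\delta$. Since $|y_i^k|\le r/2$, this confines $y_i^k$ to an interval of length $5\delta$ determined by the query.

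The real and ideal transcripts thus differ with probability at most $5ns\delta/(2a\beta r^2)$. Choose $\delta$ so that this is at most $1/8$.

*Step 3: The error.* With the ideal oracle, the sign of an unresolved target stays uniform given the transcript and the early amplitudes. Its coefficient in $\Delta f_k$ is at least $a\beta r^2nT_0/4=\Omega(n^{-2})$. For a uniform target, the error is at least this large with probability at least $3/8$. With the real oracle, the probability is at least $1/4$. ∎

## Appendix D. Lower Bound for Smooth Losses

We prove the lower bound in Theorem 2(iii).

*Step 1: The instance.* Let $d=Ks\le n$, where $K\ge384$ is a large integer constant. Assign labels $l(j)\in[d]$, using each label at most $2n/d$ times. Put $t_*=GA/2$ and fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$ such that

- $\phi=1$ below $0.4t_*$ and $\phi=0$ above $0.45t_*$;
- $\psi=0$ below $0.55t_*$ and $\psi=1$ above $0.6t_*$.

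Take $\theta=(u,y,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$, $\theta_0=0$ and $f=y$. With independent Haar orthogonal matrices $O_j$, set

$$
\ell_j=-\frac G2t-\beta\,\eta(\|u\|^2+y^2)\Big[\phi(t)\,u_{l(j)}+\psi(t)\,y\,(u-u_*)^\top O_j(u-u_*)\Big].
$$

For $\|u_*\|\le1$, the derivatives of orders one to four of the second summand are $O(\beta)$, uniformly in $d$. Fix a small constant $\beta$. Then Assumption 2 holds globally, and every run satisfies $\|(u,y)\|\le1/4$ and $|t_i-t_*i/N|\le t_*/50$. In particular, $\eta=1$ near every iterate.

Before step $i_*=\lceil N/2\rceil$, only the $\phi$ part of the bracket is active. From then on, only the $\psi$ part is active. The first phase does not depend on $u_*$ or the $O_j$, so we may define $u_*$ as the $u$-part of $\theta_{i_*}$. The recorded run then keeps $u=u_*$ and $y=0$, and reveals nothing about the $O_j$.

*Step 2: The first phase.* The $u$-part of $\theta_{i_*}^k-\theta_{i_*}$ is the deterministic vector

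$$
b_k=-\beta a\sum_{i<i_*:\,k\in Z_i}\phi(t_i)\,e_{l(k)}+\beta a\sum_{i<i_*}\ \sum_{j\in Z_i\setminus\{k\}}\big(\phi(t_i^k)-\phi(t_i)\big)e_{l(j)},
$$

where $e_1,\dots,e_d$ are the coordinate vectors.

In the first $\lfloor T/3\rfloor\ge T/5$ epochs we have $\phi=1$. The first part therefore has norm at least $\beta A/(5n)$. Since $|t_i^k-t_i|\le D$, each coordinate of the second part is $O(1/(nd))$. For large $K$, its norm is at most $\beta A/(25n)$. Hence every orthogonal projection $\Pi$ satisfies

$$
\|\Pi e_{l(k)}\|^2\ge\tfrac12\quad\Longrightarrow\quad\|\Pi b_k\|\ge\frac{\beta A}{10n}. \tag{10}
$$

*Step 3: The second phase.* In run $k$, Lemma A.1 gives $\|u-u_*\|=O(n^{-1})$, so $y=O(n^{-2})$. The $\psi$ part then moves $u$ by $O(n^{-3})$ and $t$ by $O(n^{-4})$ in total. Let $\bar t_i^k$ be the $t$-coordinate of run $k$ with the $\psi$ part removed. Summing the increments of $y$ gives

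$$
\Delta f_k=\beta\sum_{j\ne k}m_{jk}\,b_k^\top O_jb_k+O(n^{-4}),\qquad m_{jk}=a\sum_{i:\,j\in Z_i}\psi(\bar t_i^k). \tag{11}
$$

The $m_{jk}$ are deterministic. They are at least $A/(5n)$, because $\psi=1$ in the last $\lfloor T/3\rfloor$ epochs.

*Step 4: What the calls reveal.* The answer to a call to $\ell_j$ is determined by $O_jz$ and $O_j^\top z$ for three vectors $z$: the offset $u-u_*$ and the $u$-parts of the two directions. Give these six products to the algorithm. After $n_j$ calls to $\ell_j$, it knows $O_j$ on a subspace $\mathcal V_j$ of dimension at most $6n_j$.

A uniform isometry, conditioned on the image or preimage of one vector, remains uniform between the orthogonal complements. Apply this inductively over the products. Given the transcript, the $O_j$ are independent, and $O_j$ is a uniform isometry from $\mathcal V_j^\perp$ onto $(O_j\mathcal V_j)^\perp$. If $\Pi_j$ and $\Pi'_j$ project onto these two spaces, then

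$$
\operatorname{Var}(b_k^\top O_jb_k\mid\text{transcript})\ge\|\Pi_jb_k\|^2\,\|\Pi_j'b_k\|^2/d.
$$

*Step 5: Counting.* At least $3n/4$ records have $n_j\le4s$, and hence $\dim\mathcal V_j\le d/16$. Fix such a record $j$. Since $\sum_l(1-\|\Pi_je_l\|^2)=\dim\mathcal V_j$, at most $d/8$ labels have $\|\Pi_je_l\|^2<1/2$. The same holds for $\Pi_j'$. Thus (10) applies to both projections for at least $n/2-1$ targets $k\ne j$.

The posterior variance of the main term in (11), averaged over $k$, is therefore at least

$$
\frac1n\cdot\frac{3n}4\Big(\frac n2-1\Big)\,\beta^2\Big(\frac A{5n}\Big)^2\Big(\frac{\beta A}{10n}\Big)^4\frac1d=\Omega\big(n^{-5}s^{-1}\big).
$$

Because $s\le n$, its square root is $\Omega(n^{-3})$ and dominates the remainder in (11). Hence $\mathcal R(s)=\Omega(n^{-5/2}s^{-1/2})$. ∎
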